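\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mass}[1]{\langle #1\rangle}

\title[Malicious experts versus the optimal forecaster]{Malicious experts versus the optimal forecaster in online prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster averages the advice of $K$ experts for $N$ rounds. An unknown set of $h$ experts is honest, each being correct independently with probability $\mu$. The others know the outcomes and collude against him. We prove that the minimax loss over all rules for choosing the weights is $(1-\mu)N+c(K,h)\sqrt{\mu(1-\mu)N}+o(\sqrt N)$, where $c(K,h)>0$ is given by the smallest supersolution of an elliptic equation. For one malicious expert the equation is $-\Delta w=1/w$ in an orthant. It describes a self-similar harmonic mean curvature flow, and it gives $c(2,1)\approx0.522$. As $K\to\infty$, we show that $c(K,h)\sim\sqrt{2\ln K}-\sqrt{2\ln h}$ uniformly in $1\le h<K$. This law is attained by one forecaster who knows neither $\mu$ nor $h$.
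\end{abstract}

\maketitle

\section{Introduction}
In prediction with expert advice, a forecaster repeatedly combines the opinions of several experts, and learns from the outcomes whom to trust; see \cite{CBL}. When an adversary controls every expert, the minimax regret grows like $\sqrt N$, and its leading constant is determined by a partial differential equation (PDE) \cite{DK}. That equation has been solved explicitly for a few experts, most recently for five \cite{CD}. Models that mix stochastic and adversarial experts include those with a corruption budget \cite{Amir}, and those in which the adversary corrupts one expert of his choice at each round \cite{BEZ}.

We work in the model of malicious experts of \cite{Truong,EKLP,BPZ}. Of $K$ experts, $h$ are honest and are correct independently with probability $\mu$. The others know the outcomes and try to maximize the loss of a forecaster who predicts a weighted average of the advice. The malicious set does not change during the game, but the forecaster does not know it. If he knew it, he could secure the expected loss $(1-\mu)N$. The basic question is how much more he must lose, and how he should choose his weights.

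The papers just cited fix the forecaster to be the multiplicative weights algorithm. For two experts, Etesami, Kiyavash, Leon and Poor \cite{EKLP} showed that offline attacks add only $o(N)$ to its loss. Bayraktar, Poor and Zhang \cite{BPZ} showed that online attacks add a linear amount when the learning rate is fixed, and used a regret bound for tuned weights to limit the extra loss to $O(\sqrt N)$. For general $K$ and $h$, the best upper bounds that we know of likewise come from worst-case regret: the classical bound \eqref{eq:MW} below, and quantile bounds of order $\sqrt{N\ln(K/h)}$ \cite{Negrea}. We know of no published lower bound beyond $(1-\mu)N$ that applies to every weighting rule.

Here we optimize over the forecaster as well. Let $V(N;K,h)$ be the minimax expected loss. We prove in Theorem~\ref{thm:limit} that
\begin{equation}\label{eq:intro1}
V(N;K,h)=(1-\mu)N+c(K,h)\sqrt{\mu(1-\mu)N}+o(\sqrt N).
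\end{equation}
The constant $c(K,h)$ is positive and does not depend on $\mu$. It is the value, at the uniform prior on coalitions, of the smallest supersolution of the elliptic equation \eqref{eq:HJB}. The weights that approach \eqref{eq:intro1} are computed from second derivatives of supersolutions. With one malicious expert, Theorem~\ref{thm:one} gives $c(K,K-1)=w(1/K,\dots,1/K)$, where $w$ is the unique positive solution, homogeneous of degree one, of
\[
-\Delta w=1/w\quad\text{in }(0,\infty)^K,\qquad w=0\quad\text{on the boundary}.
\]
In the two-expert setting of \cite{BPZ}, this is the equation of curve shortening flow out of a right angle.

We then find how the constant depends on the two populations. Theorem~\ref{thm:law} states that
\begin{equation}\label{eq:intro2}
c(K,h)=(1+o(1))\left(\sqrt{2\ln K}-\sqrt{2\ln h}\right)\quad\text{as }K\to\infty,\text{ uniformly in }1\le h<K.
\end{equation}
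Thus a single malicious expert has $c\sim 1/(K\sqrt{2\ln K})$. If a fixed fraction $\theta$ of the experts is honest, then $c\sim\ln(1/\theta)/\sqrt{2\ln K}$. This tends to zero even when $99\%$ of the experts are malicious, whereas the quantile bound stays constant.

Several tools are borrowed. Describing an informed player by a martingale of beliefs, and his opponent by a dual vector of payoffs, comes from repeated games with incomplete information \cite{AM,MZ,DeMeyer,Gensbittel}. Smoothing supersolutions of a Bellman equation is an idea of Krylov \cite{Krylov}. The Gaussian potential of Section~\ref{section:many} is from \cite{ALST,KKW}. Curvature flows have arisen from other games in \cite{KS,DK2,GK}. The feature particular to our game is that an honest expert's error is uncorrelated with the error of every other expert. Both of our forecasters use this to charge second-order terms to the experts who cause them.

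Section~\ref{section:problem} sets up the game. Sections~\ref{section:upper} and \ref{section:lower} prove the upper and lower bounds in \eqref{eq:intro1}. Section~\ref{section:one} solves the case of one malicious expert, and Section~\ref{section:many} proves \eqref{eq:intro2}. Section~\ref{section:conclusions} discusses the scope of the results.

\section{Problem Formulation}\label{section:problem}
In this section, we define the game and describe attacks by their likelihoods. Fix $\mu\in(0,1)$ and integers $1\le h<K$. Let $m=K-h$, and let $\cS$ be the family of $m$-element subsets of $[K]=\{1,\dots,K\}$. At round $t$, the outcome is $y_t\in\{0,1\}$, expert $i$ predicts $x^i_t\in\{0,1\}$, and his loss is $\ell^i_t=|x^i_t-y_t|$. The sequence of outcomes is arbitrary. From the history of the first $t-1$ rounds, the forecaster chooses a probability vector $p_t$ on $[K]$. He predicts $\hat y_t=\sum_ip^i_tx^i_t$ and loses $|\hat y_t-y_t|=p_t\cdot\ell_t$.

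A coalition $S\in\cS$ is malicious. Its members know $y_t$, so they can choose their losses $(\ell^i_t)_{i\in S}$. They do so jointly, by a randomized strategy $\alpha$ based on the history. The losses of the experts $i\notin S$ are Bernoulli with mean $1-\mu$. They are independent of each other, of the history and of the current choice of the coalition. For $K=2$, these are the rules of \cite{BPZ}. The value of the game is
\[
V(N;K,h):=\inf_p\,\max_{S\in\cS}\,\sup_\alpha\ \E^{S,\alpha}\left[\sum_{t=1}^Np_t\cdot\ell_t\right].
\]

Put $\sigma=\sqrt{\mu(1-\mu)}$ and $\xi^i_t=(\ell^i_t-(1-\mu))/\sigma$. Then $V(N;K,h)=(1-\mu)N+\sigma R_N$, where
\[
R_N:=\inf_p\max_{S\in\cS}r_S(p),\qquad r_S(p):=\sup_\alpha\E^{S,\alpha}\left[\sum_{t=1}^Np_t\cdot\xi_t\right].
\]
We have $r_S(p)\ge0$, since the coalition can imitate honest experts. Write $\E_t$ for conditional expectation given the first $t-1$ rounds. Whatever the coalition does,
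\begin{equation}\label{eq:honest}
\E_t[\xi^i_t]=0,\qquad \E_t[\xi^i_t\xi^j_t]=\delta_{ij}\qquad\text{for all }i\notin S,\ j\in[K].
\end{equation}
We will use the standard bound \cite[Theorem 2.2]{CBL}: over $n$ rounds, the multiplicative weights $p^i_t\propto\exp(-\sqrt{8\ln K/n}\sum_{s<t}\ell^i_s)$ satisfy, for every sequence of losses,
\begin{equation}\label{eq:MW}
\sum_{t=1}^np_t\cdot\ell_t\le\min_i\sum_{t=1}^n\ell^i_t+\sqrt{(n/2)\ln K}.
\end{equation}

Let $\cO=(0,\infty)^{\cS}$ and $\mass z=\sum_Sz_S$. Let $\cP=\{z\in\bar\cO:\mass z=1\}$, and let $\bar\rho$ be the uniform element of $\cP$. \emph{Homogeneous} means positively homogeneous of degree one. The variables $G_1,G_2,\dots$ are independent standard Gaussians. Constants $C$ may depend on $K$, $\mu$ and the data fixed in a proof, but not on $N$ or on the round.

Let $\PP^0$ be the law under which all $K$ experts are honest. An $\bar\cO$-valued $\PP^0$-martingale $Z$ is \emph{admissible} if each $Z^S_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ and $(\xi^j_t)_{j\in S}$. Define
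\[
J_N(Z):=\E^0\left[\sum_{t=1}^N\min_{j\in[K]}\E^0_t\big[\mass{Z_t}\xi^j_t\big]\right],\qquad W_N(z):=\sup\{J_N(Z):Z\text{ admissible},\ Z_0=z\}.
\]

\begin{prop}\label{prop:basic}
For every forecaster $p$ and every $z\in\bar\cO$,
\begin{equation}\label{eq:weak}
W_N(z)\le\sum_Sz_S\,r_S(p).
\end{equation}
The function $W_N$ is concave, homogeneous and invariant under permutations of the experts, and $0\le W_N(z)\le C\sqrt N\mass z$. For every admissible $Z$ and $k\le N$,
\begin{equation}\label{eq:dpp}
W_N(Z_0)\ge J_k(Z)+\E^0[W_{N-k}(Z_k)].
\end{equation}
\end{prop}
\begin{proof}
Let $Z$ be admissible with $Z_0=z$. If $z_S=0$, then $Z^S\equiv0$. If $z_S>0$, let the coalition $S$ draw $(\xi^j_t)_{j\in S}$ with density $Z^S_t/Z^S_{t-1}$ relative to the honest law. The first $t$ rounds then have density $Z^S_t/z_S$ relative to $\PP^0$. Hence
\[
\sum_Sz_Sr_S(p)\ge\sum_{t=1}^N\E^0\big[p_t\cdot\E^0_t[\mass{Z_t}\xi_t]\big]\ge J_N(Z),
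\]
which is \eqref{eq:weak}. Together with \eqref{eq:MW}, it gives the upper bound on $W_N$. Constant processes give $W_N\ge0$. The admissible processes form a convex cone on which $J_N$ is superadditive and homogeneous, so $W_N$ is concave and homogeneous. The symmetry is clear, and \eqref{eq:dpp} follows by concatenating admissible processes.
\end{proof}

\section{Upper Bound on the Value Function}\label{section:upper}
In this section, we introduce the limiting PDE and turn each of its supersolutions into a guarantee for the forecaster.

\subsection{Limiting PDE}
For $j\in[K]$ and a positive semidefinite matrix $H$ indexed by $\cS$, define
\[
B_j:=\{\beta\in\R^{\cS}:\mass\beta=1,\ \beta_S=0\text{ if }j\notin S\},\qquad
\kappa_j(H):=\min_{\beta\in B_j}\beta^\top H\beta,\qquad F(H):=\sum_{j=1}^K\kappa_j(H).
\]
The minimum exists, because a nonnegative quadratic function attains its infimum on an affine space.

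To motivate the equation, take $\beta_j\in B_j$ and the increment $Z_1-Z_0=aN^{-1/2}\sum_j\xi^j_1\beta_j$, for which $J_1(Z)=aN^{-1/2}$. Substituting $W_N\approx\sqrt N\,v$ in \eqref{eq:dpp} suggests
\begin{equation}\label{eq:super}
v-a^2\sum_{j=1}^K\beta_j^\top D^2v\,\beta_j\ge2a.
\end{equation}
Equality for the best choice of $a$ and $\beta_j$ reads
\begin{equation}\label{eq:HJB}
v\,F(-D^2v)=1\quad\text{in }\cO.\tag{HJB}
\end{equation}

\begin{definition}
A \emph{supersolution} is a concave homogeneous function $v:\cO\to[0,\infty)$ that satisfies \eqref{eq:super} in the sense of distributions, for all constants $a>0$ and $\beta_j\in B_j$. A \emph{regular supersolution} is a nonnegative homogeneous function $\phi\in C^3(\bar\cO\setminus\{0\})$ that is strongly concave on $\cP$ and satisfies $\phi\,F(-D^2\phi)\ge1$ on $\cP$.
\end{definition}

A regular supersolution is a supersolution, by the inequality of arithmetic and geometric means. A nonnegative concave function on the interior of a polyhedron extends continuously to the polyhedron \cite[Theorem 10.3]{Rock}. We therefore regard supersolutions as continuous functions on $\bar\cO$.

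The coalition can drive the beliefs of the forecaster to the boundary of $\cP$, so we need smoothness up to that boundary.

\begin{prop}\label{prop:smooth}
Every supersolution $v$ is a uniform limit on $\cP$ of regular supersolutions.
\end{prop}
\begin{proof}
Let $\chi$ be a smooth probability density with compact support in $(1,2)^{\cS}$. For $\delta\in(0,1)$, set
\[
\Phi(z,r)=\int v(z+\delta ry)\chi(y)\,dy,\qquad r>0,\quad z\in(-\delta r,\infty)^{\cS},
\]
and $\phi(z)=\Phi(z,\mass z)$. The function $\Phi$ is smooth, concave and homogeneous in $(z,r)$. Hence $\phi$ is smooth, concave and homogeneous on $\bar\cO\setminus\{0\}$. On $\cP$ we have $|\phi-v|\le\omega$, where
\[
\omega:=\sup\{|v(\rho+\delta y)-v(\rho)|:\rho\in\cP,\ y\in[1,2]^{\cS}\}\to0\quad\text{as }\delta\to0.
\]

Fix $\rho\in\cP$ and $\beta_j\in B_j$. Let $\|\cdot\|$ be the seminorm of the quadratic form $-D^2\Phi(\rho,1)$. Mollifying \eqref{eq:super} gives $\phi(\rho)+a^2\sum_j\|(\beta_j,0)\|^2\ge2a$ for all $a>0$. Therefore
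\[
\phi(\rho)\sum_j\|(\beta_j,0)\|^2\ge1.
\]
Next, $\Phi(\rho,r)=\int v(\rho+\delta y)\,r^{-|\cS|}\chi(y/r)\,dy$. The second derivative of this kernel in $r$, at $r=1$, is a fixed function with integral zero and support in $[1,2]^{\cS}$. Thus $\|(0,1)\|^2=|\Phi_{rr}(\rho,1)|\le C\omega$, with $C$ independent of $\delta$.

Since $\mass{\beta_j}=1$, we have $-\beta_j^\top D^2\phi(\rho)\beta_j=\|(\beta_j,1)\|^2$. By Minkowski's inequality,
\[
\Big(\phi(\rho)\sum_j\|(\beta_j,1)\|^2\Big)^{1/2}\ge1-\sqrt{K\phi(\rho)}\,\|(0,1)\|\ge1-C\sqrt\omega .
\]
So for small $\delta$, the function $\phi/(1-C\sqrt\omega)$ satisfies the required inequality on $\cP$. Adding the nonnegative concave function $\delta(\mass z-|z|^2/\mass z)$ preserves the inequality and gives strong concavity on $\cP$. Now let $\delta\to0$.
\end{proof}

\subsection{Strategy of the forecaster}
Fix a regular supersolution $\phi$, and for $X\in\R^{\cS}$ put
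\[
U_n(X):=\max_{\rho\in\cP}\{\rho\cdot X+\sqrt n\,\phi(\rho)\}.
\]
The forecaster keeps a vector $X_t\in\R^{\cS}$, starting from a given $X_0$. Its coordinate $X^S_t$ records his excess loss, up to terms that have mean zero if $S$ is the true coalition.

At round $t$, let $n=N-t+1$ and let $\rho$ be the maximizer in $U_n(X_{t-1})$. Put $H=-D^2\phi(\rho)$, $\kappa_j=\kappa_j(H)$ and $F=F(H)$, and choose $\beta_j\in B_j$ attaining $\kappa_j$. The forecaster uses the weights
\begin{equation}\label{eq:weights}
p^j_t=\kappa_j/F.
\end{equation}
After seeing $\xi_t$, he computes
\[
\bar\beta=\frac1F\sum_j\xi^j_t\beta_j,\qquad \Gamma_{ij}=\frac{\beta_i^\top H\beta_j}{F^2},\qquad \nu_i=\sum_{S\not\ni i}\rho_S,
\]
and updates
\begin{equation}\label{eq:update}
X_t=X_{t-1}+H\bar\beta+g,\qquad g_S=-\frac1{2\sqrt n}\sum_{i\notin S,\ \nu_i>0}\ \sum_{j=1}^K\frac{\Gamma_{ij}}{\nu_i}\big(\xi^i_t\xi^j_t-\delta_{ij}\big).
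\end{equation}
The choice of $\rho$ is the rule known as follow the regularized leader. The term $g$ will cancel the fluctuation of the second-order term in its analysis.

\begin{prop}\label{prop:forecaster}
For every $S\in\cS$, this forecaster satisfies
\[
r_S(p)\le U_{N+1}(X_0)-X^S_0+C\ln(N+1),
\]
where $C$ does not depend on $X_0$.
\end{prop}
\begin{proof}
\emph{Step 1: the expected increments.} The first-order condition for $\beta_j$ says that $(H\beta_j)_S$ takes the same value for all $S\ni j$. Taking the inner product with $\beta_j$ shows that this value is $\kappa_j$. Suppose that $S$ is the true coalition. By \eqref{eq:honest}, we have $\E_t[g_S]=0$ and
\[
\E_t[(H\bar\beta)_S]=\sum_{j\in S}p^j_t\,\E_t[\xi^j_t]=\E_t[p_t\cdot\xi_t].
\]
Hence, for every $\alpha$,
\begin{equation}\label{eq:account}
\E^{S,\alpha}\left[\sum_{t=1}^Np_t\cdot\xi_t\right]=\E^{S,\alpha}[X^S_N]-X^S_0.
\end{equation}

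\emph{Step 2: the size of the increments.} Uniformly in $\rho\in\cP$, the matrix $H$ and the numbers $\kappa_j$ are bounded, and $1/F\le\phi(\rho)\le C$. We claim that
\begin{equation}\label{eq:kappa}
\kappa_i\le C\nu_i^2.
\end{equation}
This is clear if $\nu_i\ge1/2$. Otherwise, let $\rho^{(i)}$ be obtained from $\rho$ by setting the coordinates $S\ni i$ to zero. Then $(\rho-\rho^{(i)})/(1-\nu_i)\in B_i$. Homogeneity gives $H\rho=0$, so $\kappa_i\le4(\rho^{(i)})^\top H\rho^{(i)}\le C\nu_i^2$.

By \eqref{eq:kappa} and the Cauchy--Schwarz inequality, $|\Gamma_{ij}|\le C\nu_i$ and $|H\beta_j|\le C$. In particular $\Gamma_{ij}=0$ when $\nu_i=0$. It follows that $|H\bar\beta|\le C$, $|g|\le C/\sqrt n$, and
\begin{equation}\label{eq:cancel}
\rho\cdot(H\bar\beta+g)=-\frac1{2\sqrt n}\big(\xi_t^\top\Gamma\xi_t-\operatorname{tr}\Gamma\big)=\frac1{2\sqrt n}\Big(\frac1F-\bar\beta^\top H\bar\beta\Big).
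\end{equation}

\emph{Step 3: the potential.} For $\rho+d\in\cP$, let $D(d)=\phi(\rho)+\nabla\phi(\rho)\cdot d-\phi(\rho+d)$. The optimality of $\rho$ gives $d\cdot(X_{t-1}+\sqrt n\,\nabla\phi(\rho))\le0$. Therefore
\[
U_n(X_t)-U_n(X_{t-1})\le\rho\cdot(H\bar\beta+g)+\max_{d:\,\rho+d\in\cP}\big\{d\cdot(H\bar\beta+g)-\sqrt n\,D(d)\big\}.
\]
By strong concavity, the expression in braces is negative unless $|d|\le C/\sqrt n$. For such $d$, Taylor's formula bounds it by
\[
d^\top H\bar\beta-\frac{\sqrt n}2\,d^\top Hd+\frac Cn\le\frac{\bar\beta^\top H\bar\beta}{2\sqrt n}+\frac Cn.
\]
With \eqref{eq:cancel} and $1/F\le\phi(\rho)$, we obtain
\[
U_n(X_t)\le U_n(X_{t-1})+\frac{\phi(\rho)}{2\sqrt n}+\frac Cn\le U_{n+1}(X_{t-1})+\frac{C'}n.
\]
The last step uses $U_{n+1}(X_{t-1})\ge U_n(X_{t-1})+(\sqrt{n+1}-\sqrt n)\phi(\rho)$. Summing over the rounds gives, on every path,
\[
X^S_N\le U_1(X_N)\le U_{N+1}(X_0)+C\ln(N+1).
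\]
The result follows from \eqref{eq:account}.
\end{proof}

\subsection{Upper bound \eqref{eq:upper}}
\begin{prop}\label{prop:upper}
For every supersolution $v$ and every $z\in\cO$,
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac{R_N}{\sqrt N}\le\max_{\cP}v,\qquad\limsup_{N\to\infty}\frac{W_N(z)}{\sqrt N}\le v(z).
\end{equation}
\end{prop}
\begin{proof}
By Proposition~\ref{prop:smooth}, we may assume that $v=\phi$ is regular. The first bound is Proposition~\ref{prop:forecaster} with $X_0=0$. For the second, take $X_0=-\sqrt{N+1}\,\nabla\phi(z)$. Concavity and homogeneity give $\phi(\rho)\le\rho\cdot\nabla\phi(z)$, so $U_{N+1}(X_0)\le0$. Now use \eqref{eq:weak} and the identity $z\cdot\nabla\phi(z)=\phi(z)$.
\end{proof}

\section{Lower Bound on the Value Function}\label{section:lower}
In this section, we show that the amount the coalition can secure,
\[
w(z):=\liminf_{N\to\infty}\frac{W_N(z)}{\sqrt N},\qquad z\in\cO,
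\]
is itself a supersolution. The two bounds then meet, with no need for a comparison principle.

\begin{prop}\label{prop:liminf}
The function $w$ is a supersolution.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:basic}, $w$ is finite, nonnegative, concave and homogeneous. Fix $a>0$, $\beta_j\in B_j$ and a nonnegative $\chi\in C_c^\infty(\cO)$. Choose $r>0$ such that the closed $2r$-neighborhood $\mathcal K$ of the support of $\chi$ lies in $\cO$. Let $\tilde w$ be a continuous function with compact support in $\R^{\cS}$ that equals $w$ on $\mathcal K$. The functions $W_n/\sqrt n$ are concave and locally uniformly bounded, so they are equi-Lipschitz on $\mathcal K$. Hence $W_n/\sqrt n\ge w-o(1)$ uniformly on $\mathcal K$.

Let $s\in(0,1/2)$ and $k=\lfloor sN\rfloor$, and define
\[
T_t=\frac a{\sqrt N}\sum_{u\le t}\sum_j\xi^j_u\beta_j,\qquad\tau=\inf\{t:|T_t|>r\}.
\]
Doob's inequality gives $\PP^0(\tau<k)\le r^{-4}\,\E^0|T_k|^4\le Cs^2$, with $C$ independent of $s$. For $z$ in the support of $\chi$ and large $N$, the process $Z_t=z+T_{t\wedge\tau}$ stays in $\mathcal K$ and is admissible. It has $J_k(Z)=aN^{-1/2}\E^0[\tau\wedge k]$. By \eqref{eq:dpp},
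\[
\frac{W_N(z)}{\sqrt N}\ge as+\sqrt{1-s}\;\E^0[\tilde w(z+T_k)]-Cs^2-o(1).
\]
Let $N\to\infty$ and apply the central limit theorem. Then multiply by $\chi(z)$ and integrate, to get
\[
\int w\chi\ge as\int\chi+\sqrt{1-s}\int\tilde w(z)\,\E\Big[\chi\Big(z-a\sqrt s\sum_jG_j\beta_j\Big)\Big]dz-Cs^2.
\]
The expectation equals $\chi+\frac12a^2s\sum_j\beta_j^\top D^2\chi\,\beta_j+O(s^{3/2})$, uniformly in $z$. Subtracting $\int w\chi$, dividing by $s$ and letting $s\to0$ yields
\[
0\ge a\int\chi-\frac12\int w\chi+\frac{a^2}2\int w\sum_j\beta_j^\top D^2\chi\,\beta_j.
\]
This is \eqref{eq:super}.
\end{proof}

\begin{thm}\label{thm:limit}
The function $w$ is the smallest supersolution of \eqref{eq:HJB}. The constant $c(K,h):=w(\bar\rho)$ is positive and does not depend on $\mu$, and
\[
V(N;K,h)=(1-\mu)N+c(K,h)\sqrt{\mu(1-\mu)N}+o(\sqrt N).
\]
\end{thm}
\begin{proof}
Propositions~\ref{prop:liminf} and \ref{prop:upper} show that $w$ is the smallest supersolution. This description does not involve $\mu$. The function $w$ is concave and invariant under permutations of the experts, which act transitively on $\cS$. Hence $\max_{\cP}w=w(\bar\rho)$. This number is positive, because zero is not a supersolution. Finally, \eqref{eq:weak} gives $W_N(\bar\rho)\le R_N$, so by \eqref{eq:upper},
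\[
w(\bar\rho)\le\liminf_{N\to\infty}\frac{R_N}{\sqrt N}\le\limsup_{N\to\infty}\frac{R_N}{\sqrt N}\le\max_{\cP}w=w(\bar\rho).\qedhere
\]
\end{proof}

\section{One Malicious Expert}\label{section:one}
In this section, we take $h=K-1$, identify $w$, and describe the optimal attack. Now $\cS=[K]$, and $B_j$ consists of the coordinate vector $e_j$. Thus $F$ is the trace, and the weights \eqref{eq:weights} are $p^j_t=\partial_{jj}\phi(\rho)/\Delta\phi(\rho)$.

\subsection{Solution of the PDE}
Consider the problem
\begin{equation}\label{eq:LEF}
-\Delta u=1/u\ \text{ and }\ u>0\ \text{ in }\cO,\qquad u=0\ \text{ on }\partial\cO.
\end{equation}
This is a singular Lane--Emden--Fowler equation; see \cite{CRT} for smooth domains and \cite{GLZ} for Lipschitz domains and cones. We include a proof of what we need. The concavity argument is of the type used in \cite{Kennington}.

\begin{prop}\label{prop:LEF}
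Problem \eqref{eq:LEF} has exactly one homogeneous solution $u\in C(\bar\cO)\cap C^2(\cO)$. It is concave, smooth in $\cO$, and at most $\sqrt2\,(z_1\cdots z_K)^{1/K}$. It lies below every regular supersolution.
\end{prop}
\begin{proof}
\emph{Comparison.} Let $u_1,u_2\in C(\bar\cO)\cap C^2(\cO)$ be homogeneous and positive in $\cO$. Suppose that $-\Delta u_1\le1/u_1$ and $-\Delta u_2\ge1/u_2$ in $\cO$, and that $u_1\le u_2$ on $\partial\cO$. If $\lambda=\max_{\cP}(u_1-u_2)>0$, then $u_1-u_2-\lambda\mass z$ has a maximum at a point of $\cO$ where $u_1>u_2$. At that point $0\le-\Delta(u_1-u_2)\le1/u_1-1/u_2<0$, which is impossible. So $u_1\le u_2$. This proves uniqueness and the last assertion.

\emph{Existence.} The function $\bar u=\sqrt2\,(z_1\cdots z_K)^{1/K}$ satisfies
\[
-\bar u\,\Delta\bar u=2\Big(1-\frac1K\Big)(z_1\cdots z_K)^{2/K}\,\frac1K\sum_iz_i^{-2}\ge1.
\]
The function $\underline u=\epsilon|z|^{1-K}z_1\cdots z_K$ is homogeneous and smooth away from the origin. Hence $-\underline u\,\Delta\underline u\le1$ for small $\epsilon>0$, and $\underline u\le\bar u$ by comparison.

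On the unit sphere, the equation reads $-\Delta_{\mathbb S}f=(K-1)f+1/f$. Exhaust $\cO\cap\mathbb S^{K-1}$ by smooth, relatively compact domains. On each of them $\underline u$ is bounded away from zero, so monotone iteration \cite{Sattinger} gives a solution between $\underline u$ and $\bar u$. By interior elliptic estimates, a subsequence converges to a smooth solution on $\cO\cap\mathbb S^{K-1}$. Its homogeneous extension lies between $\underline u$ and $\bar u$, and so solves \eqref{eq:LEF}.

\emph{Concavity.} It suffices to prove that $u$ is superadditive. Suppose that $u(x)+u(y)-u(x+y)$ has a maximum $\lambda>0$ over $x,y\in\bar\cO$ with $\mass{x+y}=1$. A maximizer $(x,y)$ is then a global maximum of
\[
\Theta(x,y)=u(x)+u(y)-u(x+y)-\lambda\mass{x+y}.
\]
Put $a=u(x)$ and $b=u(y)$. Since $a+b>0$, we have $x+y\in\cO$. Each function $s\mapsto\Theta(x+sae_i,\,y+sbe_i)$ is smooth near $0$, because a point on $\partial\cO$ is not moved. Summing the second derivatives over $i$ gives
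\[
-a-b+\frac{(a+b)^2}{u(x+y)}\le0.
\]
Thus $u(x+y)\ge a+b$, contradicting $\lambda>0$.
\end{proof}

\begin{thm}\label{thm:one}
If $h=K-1$, then $w$ is the homogeneous solution of \eqref{eq:LEF}, and $c(K,K-1)=w(1/K,\dots,1/K)$. In particular, $c(2,1)$ is the unique positive root of
\begin{equation}\label{eq:c21}
\int_0^1\frac{ds}{\sqrt{1-s^2-c^{-2}\ln s}}=\frac\pi4.
\end{equation}
\end{thm}
\begin{proof}
The solution $u$ is concave, and $u-a^2\Delta u=u+a^2/u\ge2a$. So $u$ is a supersolution, and $w\le u$. Propositions~\ref{prop:smooth} and \ref{prop:LEF} give $u\le w$.

For $K=2$, write $w=rf(\theta)$ in polar coordinates. Then $f''+f=-1/f$ on $(0,\pi/2)$, and $f(0)=0$. The function $f$ is strictly concave and symmetric about $\pi/4$, with maximum $a=\sqrt2\,c(2,1)$. Hence $(f')^2=a^2-f^2-2\ln(f/a)$. Integrating $d\theta=df/f'$ over $(0,\pi/4)$, with $f=as$, gives \eqref{eq:c21}. Its left side is strictly increasing in $c$.
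\end{proof}

Numerically, $c(2,1)\approx0.522$.

\begin{remark}
The function $s(t,z)=\sqrt{2t}\,w(z)$ is the lower support function of the convex set $\{x:z\cdot x\ge s(t,z)\text{ for all }z\in\bar\cO\}$. At $t=0$ this set is the orthant. Equation \eqref{eq:LEF} says that $\partial_ts=1/(-\Delta s)$, and on the unit sphere $-\Delta s$ is the sum of the principal radii of curvature. Up to the factor $K-1$, this is the support function form of the harmonic mean curvature flow. For $K=2$, it is the curve shortening flow.
\end{remark}

\subsection{Asymptotically optimal strategy for the malicious expert}
Fix $\epsilon\in(0,1/K)$. Starting from $Z_0=\bar\rho$, let
\begin{equation}\label{eq:attack}
Z_t=Z_{t-1}+b_t\xi_t,\qquad b_t=\frac{w(Z_{t-1})}{\sqrt{N-t+1}}\,\mathbf 1_{\{t\le\tau\}},
\end{equation}
where $\tau$ is the first $t$ with $N-t\le\epsilon N$ or $\min_iZ^i_t\le\epsilon\mass{Z_t}$. In the corresponding attack, a malicious expert $i$ lies at round $t$ with probability $1-\mu+\sigma b_t/Z^i_{t-1}$. This differs from $1-\mu$ by $O(N^{-1/2})$, so $Z$ is admissible for large $N$. The less he is suspected, the more he lies.

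\begin{prop}\label{prop:attack}
The process \eqref{eq:attack} satisfies
\[
\liminf_{N\to\infty}J_N(Z)/\sqrt N\ge c(K,K-1)-\sqrt2\,\epsilon^{1/K}.
\]
If $K=2$ and $\mu>1/2$, the expansion in Theorem~\ref{thm:limit} remains true when $\hat y_t\in[0,1]$ may be any function of the history and the current advice, and the loss is maximized over the outcomes as well.
\end{prop}
\begin{proof}
Let $t\le\tau$ and $n=N-t+1$. By Taylor's formula and $\Delta w=-1/w$,
\[
\E^0_t[w(Z_t)]=\Big(1-\frac1{2n}\Big)w(Z_{t-1})+O\big(\mass{Z_{t-1}}N^{-3/2}\big).
\]
Hence $b_t+\sqrt{n-1}\,\E^0_t[w(Z_t)]=\sqrt n\,w(Z_{t-1})+O(\mass{Z_{t-1}}/N)$. Since $\mass Z$ is a martingale with mean one, summation gives
\[
J_N(Z)=\E^0\Big[\sum_tb_t\Big]\ge\sqrt N\,w(\bar\rho)-\E^0\big[\sqrt{N-\tau}\,w(Z_\tau)\big]-C.
\]
By Proposition~\ref{prop:LEF} and the definition of $\tau$, we have $\sqrt{N-\tau}\,w(Z_\tau)\le\sqrt{2N}\,\epsilon^{1/K}\mass{Z_\tau}$. This proves the first claim.

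For the second claim, only the lower bound needs proof. Choose the malicious expert uniformly and let him use this attack. Let the outcomes be fair coins, independent of the losses. Let $q_{ij}$ be the conditional probability of $\ell_t=(i,j)$ given the history. The smallest conditional expected loss of any prediction is $\min(q_{00},q_{11})+\min(q_{01},q_{10})$. For large $N$ we have $q_{00}>q_{11}$, since $\mu>1/2$. The smallest loss is then $q_{11}+\min(q_{01},q_{10})$, which is the smaller of the two experts' conditional expected losses. So the total expected loss is at least $(1-\mu)N+\sigma J_N(Z)$. Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Asymptotically Optimal Strategies for Many Experts}\label{section:many}
In this section, we prove \eqref{eq:intro2} by giving explicit strategies to both sides. Write
\[
M_k:=\E\Big[\max_{i\le k}G_i\Big],\qquad d(K,h):=\sqrt{2\ln K}-\sqrt{2\ln h}.
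\]

\subsection{A forecaster who audits the experts}
The following strategy depends only on $K$ and $N$. Let $n_0=\lceil N^{9/10}\rceil$, $N'=N-n_0$ and $\eta=N^{-1/5}$. For the first $n_0$ rounds, the forecaster uses multiplicative weights as in \eqref{eq:MW}. Let $\hat q$ be the smallest average loss of an expert over these rounds, and let $\hat\sigma=\sqrt{\hat q(1-\hat q)}$.

Number the remaining rounds $t=1,\dots,N'$, and put $\zeta^i_t=\ell^i_t-\hat q$ and $L_t=\sum_{s\le t}\zeta_s$. For nonempty $A\subset[K]$, define
\[
u_A(n,x):=\E\Big[\min_{i\in A}\big(x_i+\hat\sigma\sqrt n\,G_i\big)\Big].
\]
The forecaster keeps an active set $A_t$, with $A_1=[K]$. At round $t$, with $n=N'-t+1$, he uses the probability vector $p_t=\nabla u_{A_t}(n,L_{t-1})$. He then charges each expert $i$ the amount
\[
c^i_t=-\frac12\sum_j\partial_{ij}u_{A_t}(n,L_{t-1})\big(\zeta^i_t\zeta^j_t-\hat\sigma^2\delta_{ij}\big).
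\]
An expert is removed from the active set for good once his total charge exceeds $N^{2/5}$.

The forecaster \emph{falls back} if $\hat\sigma=0$, if the active set becomes empty, or as soon as
\[
\sum_{s\le t}p_s\cdot\ell_s>(\hat q+\eta)t+N^{3/5}.
\]
He then stops charging, and restarts multiplicative weights for the remaining rounds.

\begin{prop}\label{prop:audit}
For every $\mu\in(0,1)$ and $1\le h<K$, this forecaster satisfies
\[
\max_{S\in\cS}r_S(p)\le(M_K-M_h)\sqrt N+o(\sqrt N).
\]
In particular, $c(K,h)\le M_K-M_h$.
\end{prop}
\begin{proof}
All estimates below are uniform in $S$ and $\alpha$, and $N$ is large. Put $q=1-\mu$ and $e=q-\hat q$. By the excess loss over some rounds, we mean the loss minus $q$ per round. By \eqref{eq:MW}, the excess loss over the first $n_0$ rounds is at most $-n_0e+C\sqrt{n_0}$. Since $\hat q$ is at most the average loss of an honest expert,
\begin{equation}\label{eq:estimate}
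n_0\,\E[\max(-e,0)]\le\sqrt{n_0},\qquad\PP(e<-\eta)\le\exp(-2n_0\eta^2)\le\exp(-2\sqrt N).
\end{equation}
Condition on the first $n_0$ rounds, and let $D$ be the expected excess loss over the others. We will show that
\begin{equation}\label{eq:cases}
D\le n_0e\ \text{ if }e>\eta,\qquad D\le\sigma(M_K-M_h)\sqrt N+o(\sqrt N)\ \text{ if }|e|\le\eta.
\end{equation}
Since $D\le N$ always, \eqref{eq:estimate} and \eqref{eq:cases} prove the proposition.

Suppose that $e>\eta$. Until the forecaster falls back, his excess loss is at most $N^{3/5}+1$. Afterwards its expectation is at most $C\sqrt N$, by \eqref{eq:MW}. Since $n_0e\ge N^{7/10}$, the first part of \eqref{eq:cases} follows.

Suppose that $|e|\le\eta$, so that $\hat\sigma=\sigma+O(\eta)$. The function $u_A$ is the Gaussian convolution of a Lipschitz function. Its spatial derivatives of order $k\ge1$ are therefore $O(n^{(1-k)/2})$, and $\partial_nu_A=\frac12\hat\sigma^2\Delta u_A$. Taylor's formula gives
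\[
p_t\cdot\zeta_t=u_{A_t}(n,L_t)-u_{A_t}(n+1,L_{t-1})+\sum_ic^i_t+O(1/n).
\]
We sum this identity using four facts:
\begin{enumerate}[(i)]
\item removing an expert from $A$ increases $u_A$;
\item $u_{[K]}(N'+1,0)=-\hat\sigma M_K\sqrt{N'+1}$;
\item $u_A(n,x)\le\min_{i\in A}x_i$;
\item the total charge of each expert is at most $N^{2/5}+C$.
\end{enumerate}
If the forecaster has not fallen back before round $t$, and $A_t$ contains all honest experts, we get
\begin{equation}\label{eq:path}
\sum_{s\le t}p_s\cdot\ell_s\le\min_{i\notin S}\sum_{s\le t}\ell^i_s+\hat\sigma M_K\sqrt N+CN^{2/5}.
\end{equation}

For an honest $i$, we have $|c^i_t|\le C/\sqrt n$, and $|\E_t[c^i_t]|\le C\eta/\sqrt n$ by \eqref{eq:honest}. So his total charge is within $CN^{3/10}$ of a martingale whose squared increment bounds sum to at most $C\ln N$. By the maximal form of the Azuma--Hoeffding inequality, the following event has probability $1-o(1/N)$: no honest expert is ever removed, and $\sum_{s\le t}\ell^i_s\le qt+\frac12N^{3/5}$ for all $t$ and all honest $i$.

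On this event, \eqref{eq:path} and $q\le\hat q+\eta$ show that the forecaster never falls back. So \eqref{eq:path} holds at $t=N'$. By the central limit theorem and boundedness in $L^2$,
\[
\E\Big[\min_{i\notin S}\sum_{s\le N'}\ell^i_s\Big]=qN'-\sigma M_h\sqrt N+o(\sqrt N).
\]
This gives the second part of \eqref{eq:cases}.
\end{proof}

\subsection{Strategies of the coalition}
In both attacks below, the coalition is chosen at random. It then acts so that, given the history, all $K$ experts look worse than an honest one by nearly the same amount. No choice of weights can avoid that amount.

\begin{prop}\label{prop:coalition}
We have $\displaystyle\liminf_{K\to\infty}\ \min_{1\le h<K}\frac{c(K,h)}{d(K,h)}\ge1$.
\end{prop}
\begin{proof}
Fix $\epsilon\in(0,1/2)$, and write $A=\sqrt{2\ln K}$ and $d=d(K,h)$. We first let $N\to\infty$. The symbol $o_K(1)$ denotes a quantity that then tends to zero as $K\to\infty$, uniformly in $h$ within the case considered.

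\emph{Case 1: $m^2\le K\sqrt{\ln K}$.} Split $[K]$ into $m$ nonempty groups $I_1,\dots,I_m$, each of size at most $k=\lceil K/m\rceil$. Put
\[
a=(1+\epsilon)A,\qquad b=\frac1{k(a+1)},\qquad T^i_t=\frac1{\sqrt N}\sum_{s\le t}\xi^i_s,\qquad\tau=\inf\{t:\min_iT^i_t\le-a\}.
\]
For $i\in I_g$, let $Y^i_t=1/|I_g|+bT^i_{t\wedge\tau}$. This is positive when $N$ is large. Let $Z^S_t=\prod_{i\in S}Y^i_t$ if $S$ has one member in each group, and let $Z^S_t=0$ otherwise. Then $Z$ is admissible and $Z_0\in\cP$. With $D^g_t=1+b\sum_{i\in I_g}T^i_t$, we have $\mass{Z_t}=\prod_gD^g_{t\wedge\tau}$. For $j\in I_g$, it follows that
\begin{equation}\label{eq:group}
\E^0_t[\mass{Z_t}\xi^j_t]=\frac b{\sqrt N}\,\mathbf 1_{\{t\le\tau\}}\prod_{g'\ne g}D^{g'}_{t-1}\ge0.
\end{equation}

Doob's inequality for $\exp(-aT^i_t)$ gives $\limsup_N\PP^0(\tau<N)\le Ke^{-a^2/2}\le K^{-2\epsilon}$. Under $\PP^0$, the $D^g$ are independent martingales with mean one, and $D^g_N$ has variance $b^2|I_g|$. Their product is a martingale with variance at most $e^{b^2K}-1$. Moreover,
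\[
b^2K\le\frac{m^2}{KA^2}\le\frac1{2\sqrt{\ln K}}.
\]
By Kolmogorov's inequality, outside an event of probability $(b^2K+e^{b^2K}-1)/\epsilon^2=o_K(1)$, we have $\max_gD^g_t\le1+\epsilon$ and $\prod_gD^g_t\ge1-\epsilon$ for all $t\le N$. Since $R_N\ge J_N(Z)$ by \eqref{eq:weak}, formula \eqref{eq:group} gives
\[
c(K,h)\ge(1-o_K(1))\,\frac{1-\epsilon}{1+\epsilon}\,b=(1-o_K(1))\,\frac{1-\epsilon}{(1+\epsilon)^2}\,d.
\]
The last equality holds because $m/K=o_K(1)$, so that $k\sim K/m$ and $d\sim m/(KA)$.

\emph{Case 2: $m^2>K\sqrt{\ln K}$.} Put $\lambda=\ln(K/h)=d(A-d/2)$, and
\[
\delta=\epsilon^2/4,\qquad b=(1-\epsilon)d,\qquad\theta=e^{-(1-\delta)\lambda},\qquad\theta'=e^{-(1-2\delta)\lambda},\qquad\gamma=1-\theta/\theta'=1-e^{-\delta\lambda}.
\]
Let $D^i_t=\prod_{s\le t}(1+b\xi^i_s/\sqrt N)$ and $\tau=\inf\{t:\min_iD^i_t\le\theta'\}$. For large $N$, all $D^i_{t\wedge\tau}$ exceed $\theta$.

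Make each expert honest with probability $\theta$, independently, and let $S$ be the set of the others. Each $i\in S$ draws $\xi^i_t$ independently, with density $(D^i_{t\wedge\tau}-\theta)/(D^i_{(t-1)\wedge\tau}-\theta)$ relative to the honest law. Averaged over $S$, the law $\Q$ of the play has $\PP^0$-density
\[
\sum_{S\subset[K]}\theta^{K-|S|}\prod_{i\in S}(D^i_{t\wedge\tau}-\theta)=\prod_{i=1}^KD^i_{t\wedge\tau}.
\]
So under $\Q$, every $\xi^j_t$ has conditional mean $bN^{-1/2}\mathbf 1_{\{t\le\tau\}}$. For any forecaster, the expectation of $\sum_tp_t\cdot\xi_t$ is thus at least $b\sqrt N\,\Q(\tau\ge N)$.

We bound the same expectation from above by conditioning on $S$. If $|S|\le m$, any coalition of size $m$ containing $S$ can carry out this attack, its other members imitating honest experts. The conditional expectation is then at most $\max_{S'\in\cS}r_{S'}(p)$. If $|S|>m$, it is at most $b\sqrt N/\gamma$. Indeed, for $i\in S$ and $t\le\tau$, the conditional mean of $\xi^i_t$ is
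\[
\frac b{\sqrt N}\,\frac{D^i_{t-1}}{D^i_{t-1}-\theta}\le\frac b{\gamma\sqrt N},
\]
and all other conditional means vanish. Consequently,
\begin{equation}\label{eq:twoerrors}
\frac{R_N}{\sqrt N}\ge b\left(1-\Q(\tau<N)-\frac{\PP(|S|>m)}\gamma\right).
\end{equation}

The number of honest experts is binomial with mean $K\theta$, and $K\theta-h=K\theta\gamma$. Also $1-\theta\le m/K$, and $\gamma\ge\delta(1-e^{-\lambda})=\delta m/K$. By Chebyshev's inequality,
\[
\frac{\PP(|S|>m)}\gamma\le\frac{1-\theta}{K\theta\gamma^3}\le\frac K{\delta^3\theta m^2}.
\]
If $m\le K/2$, then $\theta\ge1/2$, and the right side is at most $2\delta^{-3}(\ln K)^{-1/2}$. If $m>K/2$, it is at most $4\delta^{-3}K^{-\delta}$, because $K\theta\ge K^\delta$. In both cases it is $o_K(1)$.

The probability $\Q(\tau<N)$ can be computed under the law with the unstopped density $\prod_iD^i_N$. Under that law, $1/D^i$ is a martingale. With $s=A/b>1$, the process $(D^i)^{-s}$ is a submartingale, and its mean at time $N$ is
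\[
\Big(\E^0\big[(1+b\xi^i_1/\sqrt N)^{1-s}\big]\Big)^N\longrightarrow e^{s(s-1)b^2/2}.
\]
Doob's inequality and a union bound give
\[
\limsup_{N\to\infty}\Q(\tau<N)\le K(\theta')^se^{s(s-1)b^2/2}=K\exp\left(\frac{A^2}2-A\left[\frac{1-2\delta}{1-\epsilon}\Big(A-\frac d2\Big)+(1-\epsilon)\frac d2\right]\right).
\]
The square bracket is decreasing in $d$, and $d\le A$. At $d=A$ it equals $A(1+\delta/(1-\epsilon))$. The right side is therefore at most $K\exp(-A^2/2-\delta A^2)=K^{-2\delta}$. Now \eqref{eq:twoerrors} gives $c(K,h)\ge(1-\epsilon)(1-o_K(1))\,d$.

Since $\epsilon$ is arbitrary, the two cases prove the proposition.
\end{proof}

\subsection{Proof of \eqref{eq:intro2}}
\begin{thm}\label{thm:law}
We have
\[
\lim_{K\to\infty}\ \max_{1\le h<K}\left|\frac{c(K,h)}{\sqrt{2\ln K}-\sqrt{2\ln h}}-1\right|=0.
\]
The same holds with $M_K-M_h$ in place of $c(K,h)$. Thus the forecaster of Proposition~\ref{prop:audit} attains the minimax constant up to a factor that tends to one, for all $\mu$ and $h$ simultaneously.
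\end{thm}
\begin{proof}
By Propositions~\ref{prop:audit} and \ref{prop:coalition}, it remains to show that $M_K-M_h\le(1+o(1))\,d(K,h)$ uniformly in $h$. Let $\Psi$ be the standard normal distribution function, so that
\[
M_k-M_{k-1}=\int_{\R}\Psi(x)^{k-1}(1-\Psi(x))\,dx.
\]
Fix $\epsilon\in(0,1/2)$, and split the integral at $x_k=(1-\epsilon)\sqrt{2\ln k}$. Since $1-\Psi(x)\le\Psi'(x)/x$ for $x>0$, the part above $x_k$ is at most $1/(kx_k)$. For large $k$, the part below $x_k$ is at most $(x_k+1)\Psi(x_k)^{k-2}\le(x_k+1)\exp(-k^\epsilon)$. Hence there is $k_0$ such that, for $k>k_0$,
\[
M_k-M_{k-1}\le\frac{1+2\epsilon}{k\sqrt{2\ln k}}\le(1+2\epsilon)\,d(k,k-1).
\]
Summing over $k$ gives $M_K-M_h\le(1+2\epsilon)\,d(K,h)+M_{k_0}\mathbf 1_{\{h<k_0\}}$. The last term is negligible, because $d(K,h)\to\infty$ when $h<k_0$.
\end{proof}

\section{Conclusions}\label{section:conclusions}
We determined, up to $o(\sqrt N)$, the loss that malicious experts can force on the best weighting rule, for all numbers of honest and malicious experts; see Theorem~\ref{thm:limit}. For one malicious expert, the constant and the strategies of both sides come from the equation $-\Delta w=1/w$; see Theorem~\ref{thm:one} and Proposition~\ref{prop:attack}. For many experts, the constant is asymptotic to $\sqrt{2\ln K}-\sqrt{2\ln h}$; see Theorem~\ref{thm:law}.

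The horizon tends to infinity before the number of experts does, and our error terms in $N$ are not uniform in $K$. As in \cite{EKLP,BPZ}, the weights are chosen before the current advice is seen, and the coalition does not see the current advice of the honest experts. Proposition~\ref{prop:attack} removes the restriction on the forecaster for two experts with $\mu>1/2$. With three or more honest experts that restriction matters, since a majority vote of honest experts can be more accurate than any one of them.

\end{document}
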